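# Robust Kernelized Bandits Against a Real Adversary: Minimax Regret and Number of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust kernelized bandits, one seeks inputs at which an unknown function in a reproducing kernel Hilbert space (RKHS) stays large under every admissible perturbation. Existing near-optimal regret bounds let the algorithm choose the perturbations itself. We determine the minimax regret over $T$ rounds when an adversary chooses them.

When the perturbed point is revealed, we characterize the minimax regret for every kernel and every finite family of perturbation sets, up to logarithmic factors and an additive $O(\sqrt T)$ term. Up to logarithmic factors, it never exceeds $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain.

For Euclidean perturbations in dimension $d$ and the Matérn-$\nu$ kernel, the minimax regret is $\tilde\Theta(T^{(D+1)/(D+2)})$. Self-chosen perturbations correspond to $D=d/\nu$. Revealed adversarial perturbations give $D=(d-1)/\max\{\nu,2\}$ for $\nu\ge1$, so the adversary makes the problem polynomially *easier*. Hidden perturbations give $D=d/\min\{\nu,2\}$ if they always minimize the function, and $D=d/\min\{\nu,1\}$ if they are arbitrary. The same formulas hold for the squared exponential kernel with $\nu=\infty$. In each case we also determine the number of batches needed.

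## 1 Introduction

In kernelized bandits, an algorithm maximizes an unknown function $f$ of bounded RKHS norm from noisy evaluations (Srinivas et al., 2010). Bogunovic et al. (2018) introduced a robust version, in which an input is judged by the smallest value of $f$ over its possible perturbations.

Ma et al. (2026) showed that their robust-BPE algorithm attains cumulative robust regret $\tilde O(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches, matching the non-robust problem. They also point out an unusual feature of their formulation: the algorithm selects both the input and its perturbation, and so simulates the adversary. A deployed system has no such control, and it may not even see which perturbation occurred.

We study the problem without this control. Our contributions are as follows.

- **Revealed perturbations, general kernels.** We identify a quantity that characterizes the minimax regret for every kernel and every finite family of perturbation sets (Theorem 1). We also obtain regret of order $\sqrt{T\gamma_T}+T/B$, up to logarithmic factors, with $B$ batches against any adaptive adversary (Theorem 2).
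- **Revealed perturbations, Euclidean balls.** We find the minimax regret for every $B$, for the squared exponential (SE) kernel and for Matérn kernels with $\nu\ge1$ (Theorem 3). For Matérn kernels with enough batches, it is polynomially below $\sqrt{T\gamma_T}$.
- **Hidden perturbations.** Smoothness beyond $\nu=1$ does not help against an arbitrary adversary (Theorem 4). Smoothness beyond $\nu=2$ does not help against an adversary that always minimizes $f$ (Theorem 5). For the SE kernel, the regret rises from $\tilde O(\sqrt T)$ to $\tilde\Theta(T^{\frac{d+1}{d+2}})$ and $\tilde\Theta(T^{\frac{d+2}{d+4}})$, respectively.

The table summarizes the Euclidean results. In each row the optimal regret is $T^{(D+1)/(D+2)}$ up to logarithmic factors.

| Perturbation | $D$ | Batches for this regret |
|---|---|---|
| Chosen by the algorithm (Ma et al., 2026) | $d/\nu$ | $O(\log\log T)$ |
| Arbitrary, revealed ($\nu\ge1$) | $(d-1)/\max\{\nu,2\}$ | $\tilde\Theta(T^{1/(D+2)})$ |
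| Worst-case, hidden | $d/\min\{\nu,2\}$ | $\Theta(\log\log T)$ |
| Arbitrary, hidden | $d/\min\{\nu,1\}$ | $\tilde\Theta(T^{1/(D+2)})$ |

For example, when $d=2$ and $\nu=5/2$, the four exponents are $9/14$, $7/12$, $2/3$ and $3/4$.

### 1.1 Related Work

**Kernelized bandits.** Without perturbations, regret $\tilde O(\sqrt{T\gamma_T})$ is attainable (Valko et al., 2013), even with $O(\log\log T)$ batches (Li and Scarlett, 2022). Near-matching lower bounds hold for the SE and Matérn kernels (Scarlett et al., 2017) and for general continuous kernels (Ma and Scarlett, 2026). The same upper bound holds when an adversary changes the RKHS function in each round (Iwazaki, 2026; Zhang et al., 2026). Those results do not apply here, because the composition of $f$ with a perturbation need not lie in the RKHS.

**Robust settings.** Bogunovic et al. (2018), Cai and Scarlett (2021) and Ma et al. (2026) let the algorithm choose where $f$ is evaluated. The closest protocol to our revealed setting is that of Saday et al. (2025), who consider shortfalls below a given threshold. Their confidence-bound analysis gives $\tilde O(\gamma_T\sqrt T)$, and the same style of analysis gives that order for our regret. Their regret sums positive parts, whereas ours is signed.

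**Regret against the max–min value.** Ito et al. (2026) study this benchmark in finite and bilinear simultaneous games, with the opponent's action either observed or hidden. Appel and Kosoy (2025) give general upper and lower bounds based on the decision-estimation coefficient of Foster et al. (2021). Their bounds do not match in general. Their upper bound also involves the metric entropy of the model class, which is polynomial for a Matérn ball. Theorem 1 has no such term. In this respect it resembles the results of Foster et al. (2022) for adversarial decision making.

**Techniques.** We use several known ideas.

- Our test combines projected gradient descent (Zinkevich, 2003) with the statistic of Page (1954). Its constant offset plays the role of the pessimistic bettor of Appel and Kosoy (2025).
- The trace inequality in Lemma 7 is used as in Russo and Van Roy (2016).
- Independence numbers are used as in bandits with side observations (Mannor and Shamir, 2011).
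- Lemma 4 adapts the arguments of Scarlett et al. (2017), Gao et al. (2019) and Ma et al. (2026).
- A $T/B$ lower bound is known for batched adversarial bandits (Esfandiari et al., 2021). Ours likewise withholds information until it is too late to react.
- Algorithm 3 uses shrinking convex regions and rounding by ellipsoids, both familiar from convex bandits (Agarwal et al., 2011).

## 2 Problem Setup

### 2.1 Protocol and Regret

Each action $x\in\mathcal X$ has a known nonempty compact set $U(x)$ of perturbed points. This is $x+\Delta_\xi(x)$ in the notation of Ma et al. (2026). The kernel $k$ is continuous on $\mathcal U=\bigcup_xU(x)$, with $k(u,u)\le1$. We assume $\|f\|_k\le1$, since any constant norm bound reduces to this by rescaling. Define
$$g(x)=\min_{u\in U(x)}f(u),\qquad V(f)=\max_{x\in\mathcal X}g(x).$$

The $T\ge3$ rounds are split into at most $B$ batches. The algorithm chooses the length and the actions of each batch from the feedback of earlier batches, and it may randomize.

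In round $t$, the adversary sees $x_t$ and chooses $u_t\in U(x_t)$. This produces $y_t=f(u_t)+z_t$, where $z_t\sim N(0,\sigma^2)$ is fresh noise. The adversary knows $f$, the algorithm, the length of the current batch, and everything that happened in earlier rounds. It does not know the algorithm's random draws for later rounds. The regret is
$$R_T=\sum_{t=1}^T\big(V(f)-f(u_t)\big).$$

We consider three settings.

- **Revealed:** the adversary is arbitrary, and $(u_t,y_t)$ is observed when the batch ends.
- **Hidden:** the adversary is arbitrary, and only $y_t$ is observed.
- **Hidden worst-case:** $u_t$ minimizes $f$ over $U(x_t)$, and only $y_t$ is observed.

We write $R^{\rm rev}(T,B)$, $R^{\rm hid}(T,B)$ and $R^{\rm wc}(T,B)$ for the corresponding minimax values of $\mathbb E[R_T]$. Whenever the adversary minimizes $f$, $R_T$ is exactly the cumulative $\xi$-regret of Ma et al. (2026).

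The maximum information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+\sigma^{-2}[k(u_i,u_j)]_{i,j})$ over $u_1,\dots,u_T\in\mathcal U$.

### 2.2 Domains

In the **finite case**, $|\mathcal X|=K$, and the kernel and the sets $U(x)$ are arbitrary. Constants $c,C>0$ then depend only on $\sigma$.

In the **Euclidean case**, $\mathcal X=[0,1]^d$ and $U(x)=\mathbb B(x,\xi)$ is the closed Euclidean ball of a fixed radius $\xi>0$. The function $f$ is defined on $\mathbb R^d$, and the balls are not clipped to $\mathcal X$. The kernel is either Matérn-$\nu$ or SE with length-scale $l$, and we set $\nu=\infty$ for SE. Constants may depend on $(d,\nu,l,\xi,\sigma)$, and $\tilde O,\tilde\Theta$ hide powers of $\log T$.

## 3 Revealed Setting: General Kernels

This section concerns the finite case.

### 3.1 Preliminaries

The statement that action $a$ guarantees value $v$ is a convex constraint on $f$:
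$$\mathcal C_a(v)=\{F:\ \|F\|_k\le1,\ F\ge v\text{ on }U(a)\}.$$
An *ensemble at level $v$* is a nonempty set $S\subseteq\mathcal X$ together with functions $f_a\in\mathcal C_a(v)$ for $a\in S$. Its mean and variance are
$$\mu(u)=\frac1{|S|}\sum_{a\in S}f_a(u),\qquad s^2(u)=\frac1{|S|}\sum_{a\in S}\big(f_a(u)-\mu(u)\big)^2 .$$
For $\Gamma>0$, the *deficit* of an action is
$$\zeta(x)=\max_{u\in U(x)}\big(v-\mu(u)-\Gamma s^2(u)\big)_+\in[0,2].$$
A small deficit means that every perturbation of $x$ either has a high predicted value or makes the ensemble disagree. Taking suprema over all levels and ensembles, define
$$\zeta^{\min}(\Gamma)=\sup\ \min_{x\in\mathcal X}\zeta(x),\qquad \zeta^{\rm avg}(\Gamma)=\sup\ \frac1{|S|}\sum_{x\in S}\zeta(x),$$
$$\Phi_T=\inf_{\Gamma\ge\sqrt T}\big\{\Gamma+T\zeta^{\min}(\Gamma)\big\}.$$

### 3.2 The Algorithm

We use batches of fixed length $m=\lceil T/B\rceil$. A *test* receives a level $v\in[-2,2)$, plays batches, and may *reject* at the end of any batch. It has *cost* $R$ if, for every $f$, adversary and past history, the following hold with probability at least $1-T^{-2}$:

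1. If $v\le V(f)$, the test does not reject.
2. The sum of $v-f(u_t)$ over every initial segment of its run is at most $R$.

**Algorithm 1 (ensemble test at level $v$, with parameter $\Gamma$).**

1. Set $\beta=1/(2\Gamma)$, $W^*=4+2\sigma^2\log(4T^3)$ and $S=\{a:\mathcal C_a(v)\neq\emptyset\}$. For each $a\in S$, pick $f_a\in\mathcal C_a(v)$ and set $W_a=0$. If $S$ is empty, play any batch and reject.
2. Play a batch using one of two rules. The *greedy rule*, used only when $m=1$, plays an action of smallest deficit. The *uniform rule* draws the $m$ actions independently and uniformly from $S$.
3. Process the rounds $t$ of the batch in order. In each round, compute the current ensemble mean $\mu$, and then for every $a\in S$ set
$$\lambda_{t,a}=f_a(u_t)-\mu(u_t)+\beta,\qquad \ell_{t,a}=\lambda_{t,a}\big(f_a(u_t)-y_t\big)-\tfrac12\lambda_{t,a}^2,$$
$$W_a\leftarrow(W_a+\ell_{t,a})_+,\qquad f_a\leftarrow\Pi_{\mathcal C_a(v)}\big(f_a-\tfrac12\lambda_{t,a}k(u_t,\cdot)\big).$$
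Here $\Pi$ is the RKHS projection. After each round, remove from $S$ every $a$ with $W_a>W^*$.
4. Reject if $S$ has become empty. Otherwise return to step 2.

The value $V(f)$ is unknown. Ordinary bisection cannot locate it, because a generous adversary can keep a test running at a level above $V(f)$. We therefore use a search that can backtrack.

**Algorithm 2 (level search, given a test of cost $R$).** Call Search$([-2,2))$ and stop at time $T$. The procedure Search$([v,v+w))$ is as follows.

1. Run a new test at level $v$ for $n_w=m\lceil 2R/(wm)\rceil$ rounds. Return as soon as it rejects.
2. Otherwise call Search on the upper half of the interval, then on the lower half, and return.

**Lemma 1.** *Given a test of cost $R\ge m$, Algorithm 2 has $\mathbb E[R_T]\le CR\log T$.*

**Lemma 2.** *For $\Gamma\ge\sqrt T$, Algorithm 1 with the uniform rule has cost*
$$T\zeta^{\rm avg}(\Gamma)+C(\Gamma+m)\log(2K)\log T .$$
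*With the greedy rule and $m=1$, the same holds with $\zeta^{\min}$ in place of $\zeta^{\rm avg}$.*

### 3.3 Regret Bounds

**Theorem 1.** *In the finite case, for every kernel and every family of perturbation sets,*
$$c\,\Phi_T-C\sqrt T\ \le\ R^{\rm rev}(T,T)\ \le\ C\,\Phi_T\log(2K)\log^2T .$$

**Theorem 2.** *In the finite case, for every $1\le B\le T$,*
$$R^{\rm rev}(T,B)\le C\Big(\sqrt{T(1+\gamma_T)}+\frac TB\Big)\log(2K)\log^2T .$$

**Remark 1.** Since $\Phi_T\ge\sqrt T$ and $R^{\rm rev}\ge0$, Theorem 1 says that $R^{\rm rev}(T,T)+\sqrt T$ equals $\Phi_T$ up to logarithmic factors. Neither theorem depends on the cardinality of the sets $U(x)$.

**Remark 2.** Robust-BPE relies on confidence intervals for points that are chosen independently of the noise. An adaptive adversary destroys this independence, even within a batch. Algorithm 1 uses no confidence intervals for $f$. It tests $K$ convex hypotheses, and gradient descent handles each one at a cost that does not depend on the dimension of the RKHS.

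The proofs are in Appendices B.1–B.3. The score of an optimal action stays small. Averaged over $S$, however, the score increments equal $\beta(\mu(u_t)+\Gamma s^2(u_t)-y_t-\beta/2)$. Since scores are capped, the observed rewards must keep up with the index $\mu+\Gamma s^2$. Conversely, an ensemble in which all deficits are large yields a hard family of instances.

## 4 Revealed Setting: Euclidean Perturbations

**Theorem 3.** *In the Euclidean case, let $1\le\nu\le\infty$ and $D=(d-1)/\max\{\nu,2\}$. For all $1\le B\le T$,*
$$R^{\rm rev}(T,B)=\tilde\Theta\Big(T^{\frac{D+1}{D+2}}+\frac TB\Big).$$
*The upper bound uses fixed batches, and the lower bound allows adaptive batches. For $\nu<1$, the lower bound still holds, and the upper bound holds with $D=(d-1)/(2\nu)$.*

**Remark 3.** With self-chosen perturbations, the optimal $\xi$-regret for the Matérn kernel has exponent $\frac{\nu+d}{2\nu+d}$ (Cai and Scarlett, 2021; Ma et al., 2026). Remark 5 verifies the lower bound for our domain. Theorem 3 gives a strictly smaller exponent for every finite $\nu$. It applies in particular to a minimizing adversary, for which the two regret notions coincide. The reason for the gain is that an adversary can cause regret only by disclosing a bad point, which the algorithm would otherwise have to find.

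The proof is in Appendices B.4 and B.5. A perturbed point is informative about every action within distance $\xi$ of it. To avoid sharing information across actions, the adversary must use points that each lie in a ball containing none of the others. Such points lie on boundedly many Lipschitz hypersurfaces, which replaces $d$ by $d-1$. At accuracy $\epsilon$, smoothness limits the useful resolution to $\epsilon^{1/\nu}$, and the curvature of the balls limits it to $\sqrt\epsilon$.

## 5 Hidden Settings

**Theorem 4.** *In the Euclidean case, let $0<\nu\le\infty$ and $D=d/\min\{\nu,1\}$. For all $1\le B\le T$,*
$$R^{\rm hid}(T,B)=\tilde\Theta\Big(T^{\frac{D+1}{D+2}}+\frac TB\Big).$$

**Theorem 5.** *In the Euclidean case, let $0<\nu\le\infty$, $D=d/\min\{\nu,2\}$ and $\eta=1/(D+2)$. If $B\ge C\log\log T$, then*
$$R^{\rm wc}(T,B)=\tilde\Theta\big(T^{\frac{D+1}{D+2}}\big).$$
*For every $B$, we have $R^{\rm wc}(T,B)=\Omega\big(B^{-2}T^{\frac{1-\eta}{1-\eta^B}}\big)$. Hence $\Theta(\log\log T)$ batches are necessary and sufficient for near-optimal regret.*

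**Remark 4.** The lower bounds for smooth kernels use only polynomials of bounded degree multiplied by a fixed Gaussian. The difficulty therefore comes from the feedback, and not from the size of the RKHS.

The proofs are in Appendices B.6–B.8. The basic example is $f(u)=((\xi+h)^2-|u-\theta|^2)^2$. Near $\theta$, its robust value vanishes except on a spike of width $h$ and height of order $h^2$. Omitting the outer square gives a spike of height of order $h$, and an arbitrary adversary can conceal it by moving every other nearby action to a zero of $f$.

For the upper bound in Theorem 5, we use the fact that a minimum of smooth functions is nearly concave on small cubes.

## 6 Conclusion

The minimax regret of robust kernelized bandits depends polynomially on who chooses the perturbation and whether it is seen. We characterized the revealed setting for general kernels, and found the exponents and batch requirements for Euclidean perturbations in three settings.

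Two cases remain open. The bounds of Theorem 3 do not match when $\nu<1$ and $d\ge2$. Also, when an exactly minimizing perturbation is revealed, we have only the upper bound, and a smaller regret may be possible. We have not addressed computational efficiency or the dependence of constants on $d$.

## References

- Agarwal, A., Foster, D. P., Hsu, D., Kakade, S., and Rakhlin, A. (2011). Stochastic convex optimization with bandit feedback. *NeurIPS*.
- Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
- Bogunovic, I., Scarlett, J., Jegelka, S., and Cevher, V. (2018). Adversarially robust optimization with Gaussian processes. *NeurIPS*.
- Cai, X. and Scarlett, J. (2021). On lower bounds for standard and robust Gaussian process bandit optimization. *ICML*.
- Esfandiari, H., Karbasi, A., Mehrabian, A., and Mirrokni, V. (2021). Regret bounds for batched bandits. *AAAI*.
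- Foster, D. J., Kakade, S., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. (2022). On the complexity of adversarial decision making. *NeurIPS*.
- Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*.
- Ito, S., Luo, H., Maiti, A., Tsuchiya, T., and Wu, Y. (2026). Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348.
- Iwazaki, S. (2026). Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Ma, C., Chen, K., and Scarlett, J. (2026). Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627.
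- Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Mannor, S. and Shamir, O. (2011). From bandits to experts: On the value of side-observations. *NeurIPS*.
- Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika*.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Saday, A., Yıldırım, Y. C., and Tekin, C. (2025). Robust satisficing Gaussian process bandits under adversarial attacks. *NeurIPS*.
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
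- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
- Zhang, Y.-J., Qiu, H., Scarlett, J., and Jamieson, K. (2026). Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A: Auxiliary Results

### A.1 Properties of the RKHS

On $\mathbb R^d$, $\|f\|_k^2$ is a constant multiple of $\int|\hat f|^2/\hat k$ (Wendland, 2005, Theorem 10.12). Here $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$ for Matérn, and $\hat k(\omega)\propto e^{-l^2|\omega|^2/2}$ for SE. We use three immediate consequences.

- The SE norm dominates each Matérn norm, up to a constant.
- Let $G(u)=e^{-|u|^2/(2l^2)}$. Products of $G$ with polynomials of bounded degree and bounded coefficients have bounded norm, for both kernels.
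- Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(u)=1$ for $|u|\le1/2$ and $\psi(u)=0$ for $|u|\ge1$. For Matérn and $h\le1$, we have $\|\psi((\cdot-w)/h)\|_k\le Ch^{-\nu}$.

We also fix a smooth, compactly supported function $\chi$ that equals $1$ on $\mathcal U$.

**Lemma 3.** *Let $\|f\|_k\le2$, let $q\ge0$ be an integer, and let $h\le1/2$. On every cube of side $h$, $f$ is uniformly within $C_qh^{\min\{\nu,q+1\}}\sqrt{\log(1/h)}$ of a polynomial of degree at most $q$.*

*Proof.* By the first fact above, it suffices to treat finite $\nu$. In the Fourier inversion formula, discard the frequencies $|\omega|>1/h$. For the others, replace $e^{i\langle\omega,u\rangle}$ by its degree-$q$ Taylor polynomial at the center of the cube. By Cauchy–Schwarz, the squared error is at most
$$C\int\min\{1,(h|\omega|)^{2q+2}\}(1+|\omega|^2)^{-\nu-d/2}\,d\omega\le Ch^{2\min\{\nu,q+1\}}\log(1/h).\qquad\square$$

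### A.2 A Lower Bound Lemma

**Lemma 4.** *Fix $D>0$ and $A\ge1$, and let $\eta=1/(D+2)$. Suppose that for every small $\epsilon>0$ there are*

- *a function $b\le0$ on $\mathcal X$,*
- *disjoint sets $\mathcal R_1,\dots,\mathcal R_M\subseteq\mathcal X$ with $M\ge c\epsilon^{-D}$, and*
- *functions $f_j$ with $\|f_j\|_k\le1$, and responses $u_j(x)\in U(x)$,*

*such that*
$$V(f_j)\ge\epsilon,\qquad 0\le f_j(u_j(x))-b(x)\le A\epsilon\,\mathbf 1\{x\in\mathcal R_j\}.$$
*If perturbations are revealed, suppose also that $u_j$ does not depend on $j$.*

*Then every algorithm has expected regret $\Omega(T^{1-\eta})$ on some such instance. If moreover $b=0$ and each $u_j(x)$ minimizes $f_j$ over $U(x)$, then every algorithm with $B$ batches has expected regret $\Omega(B^{-2}T^{\frac{1-\eta}{1-\eta^B}})$ on some such instance.*

*Proof.* Let $\mathbb P_j$ be the law under instance $j$, and let $\mathbb P_0$ be the law when $y_t=b(x_t)+z_t$. A superscript $n$ restricts a law to the algorithm's randomness and the first $n$ observations. The chain rule for KL divergence, Pinsker's inequality and Jensen's inequality give
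$$\frac1M\sum_j{\rm TV}(\mathbb P_0^n,\mathbb P_j^n)\le\frac{A\epsilon}{2\sigma}\sqrt{\frac nM}\le C\sqrt{n\epsilon^{D+2}}.\tag{1}$$

Let $N_j$ count the actions played in $\mathcal R_j$. Take $\epsilon=c'T^{-\eta}$ with $c'$ small. Since $\sum_jN_j\le T$, (1) gives $\frac1M\sum_j\mathbb E_j[N_j]\le T/(2A)$. The regret on instance $j$ is at least $\epsilon(T-AN_j)$, which proves the first claim.

For the second claim, let $t_i$ be the end of batch $i$, with $t_0=0$ and $t_i=T$ for unused batches. Put $T_i=T^{(1-\eta^i)/(1-\eta^B)}$. The events $E_i=\{t_{i-1}<T_{i-1},\ t_i\ge T_i\}$, for $1\le i\le B$, cover the probability space. Fix $i$ with $\mathbb P_0(E_i)\ge1/B$. This choice does not depend on $\epsilon$, because $b=0$.

Take $\epsilon=c'(B^2T_{i-1})^{-\eta}$. For $t\le\lceil T_i\rceil$, the event $E_i\cap\{x_t\notin\mathcal R_j\}$ depends on at most the first $T_{i-1}$ observations. By (1), its $\mathbb P_j$-probability, averaged over $j$, is at least
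$$\frac{1-1/M}B-\frac1{4B}\ge\frac1{4B}.$$
Every round has nonnegative regret, and a round outside $\mathcal R_j$ has regret at least $\epsilon$. The average regret is thus at least $\epsilon T_i/(4B)$. The claim follows from $T_iT_{i-1}^{-\eta}=T^{(1-\eta)/(1-\eta^B)}$ and $2\eta\le1$. $\square$

## Appendix B: Proofs of Main Results

### B.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** At most $T$ tests are started, so all of them satisfy their guarantees with probability at least $1-1/T$. The complementary event contributes at most $2$ to the expected regret. Assume that the guarantees hold, and write $V=V(f)$.

No call on an interval containing $V$ ever returns. Indeed, consider the first such call to return. Its test did not reject, so both of its subcalls returned earlier, and one of them contains $V$. This is a contradiction. Because upper halves are searched first, every visited interval $[v,v+w)$ therefore has $v>V-w$.

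Call a visited interval *full* if its test ran for all $n_w$ rounds without rejecting. If there are $F$ full intervals, then there are at most $1+2F$ visited intervals. Writing $n$ for the number of rounds used by each test,
$$R_T\le R(1+2F)+\sum_{\text{visited}}n\,(V-v).$$

Note that $2R\le wn_w\le6R$. For each width $w$:

- At most one visited interval has $v\le V$, and it contributes at most $6R$ to the sum. All other terms are nonpositive.
- At most two visited intervals have $v<V+w$.
- Every other full interval contributes at most $-2R$, which cancels its share of $2RF$.

Each width thus contributes at most $10R$. A full interval has $w\ge2R/T$, so only $O(\log T)$ widths occur. $\square$

**Proof of Lemma 2.** Number the rounds from the start of the test. Let $S_t,f_{t,a},\mu_t,s_t,\zeta_t$ denote the values just before round $t$ is processed. They depend only on earlier rounds. Let $H_K=\sum_{j\le K}1/j$.

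*An optimal action survives.* Suppose $v\le V(f)$, and let $a$ be optimal, so that $f\in\mathcal C_a(v)$. Projection is nonexpansive, so
$$\|f_{t+1,a}-f\|_k^2\le\|f_{t,a}-f\|_k^2-\lambda_{t,a}(f_{t,a}-f)(u_t)+\tfrac14\lambda_{t,a}^2 .$$
Summing over any interval $I$ of rounds gives
$$\sum_{t\in I}\ell_{t,a}\le4+\sum_{t\in I}\big(-\lambda_{t,a}z_t-\tfrac14\lambda_{t,a}^2\big).$$
The coefficient $\lambda_{t,a}$ is determined before $z_t$ is drawn. Hence $\exp\big((-\lambda_{t,a}z_t-\lambda_{t,a}^2/4)/(2\sigma^2)\big)$ has conditional mean one.

Apply Ville's inequality and a union bound over the starting round. With probability at least $1-1/(4T^2)$, all interval sums are at most $W^*$. The score $W_a$ is always either zero or an interval sum, so $a$ is never removed.

*Bounding the shortfall.* With probability at least $1-1/(2T^2)$, all $|z_t|$ are at most $C\sqrt{\log T}$, and all partial sums of the noise are at most $C\sqrt{T\log T}$ in absolute value. Since $|\lambda_{t,a}|\le3$, every score is then at most $W'=C\log T$, including at the moment of removal.

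Fix $n$ with $S_n\ne\emptyset$. For $a\in S_1$, let $t(a)$ be the last round $t\le n$ with $a\in S_t$. The weights $1/|S_t|$ are nondecreasing, and every sum of $\ell_{t,a}$ over an interval ending at $t(a)$ is at most $W'$. Summation by parts gives
$$\sum_{t\le n}\frac1{|S_t|}\sum_{a\in S_t}\ell_{t,a}\le W'\sum_{a\in S_1}\frac1{|S_{t(a)}|}\le W'H_K .$$
The last step holds because, when actions are ordered by decreasing $t(a)$, the $j$-th has $|S_{t(a)}|\ge j$.

Since $f_{t,a}-\mu_t$ averages to zero over $S_t$,
$$\frac1{|S_t|}\sum_{a\in S_t}\ell_{t,a}=\tfrac12s_t^2(u_t)+\beta(\mu_t(u_t)-y_t)-\tfrac12\beta^2\ \ge\ \beta\big(v-\zeta_t(x_t)-y_t-\tfrac\beta2\big).$$
Using $\Gamma\ge\sqrt T$, we obtain
$$\sum_{t\le n}(v-f(u_t))\le\sum_{t\le n}\zeta_t(x_t)+C\Gamma H_K\log T.\tag{2}$$
Rounds played while $S$ is empty add at most $3m$.

Under the greedy rule, $\zeta_t(x_t)\le\zeta^{\min}(\Gamma)$, and the claim follows.

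Under the uniform rule, let $t'$ be the first round of the batch containing $t$. Given the earlier rounds, $x_t$ is uniform on $S_{t'}$. The conditional mean of $\zeta_t(x_t)$ is therefore at most $\zeta^{\rm avg}(\Gamma)+2(1-|S_t|/|S_{t'}|)$. If a batch reduces $|S|$ from $p$ to $p'$, then $1-p'/p\le\sum_{j=p'+1}^p1/j$. Hence
$$\sum_t\big(1-|S_t|/|S_{t'}|\big)\le mH_K.\tag{3}$$
By the maximal Azuma inequality, with probability at least $1-1/(4T^2)$, the sum of deficits in (2) is at most $T\zeta^{\rm avg}(\Gamma)+2mH_K+C\sqrt{T\log T}$ for every $n$. $\square$

### B.2 Proof of Theorem 1 (Characterization)

The upper bound follows from Lemmas 1 and 2 with the greedy rule.

From here through Appendix B.4, given an ensemble, we write $e_a=f_a-\mu$. We also let $u(x)$ be a maximizer of $v-\mu-\Gamma s^2$ over $U(x)$.

For the lower bound, put $c_1=\sigma^2/4$, $c_0=c_1/8$ and $\Gamma=\Phi_T/2$. Since $R^{\rm rev}\ge0$, we may assume $\Gamma\ge\max\{\sqrt T,2/c_0\}$. The definition of $\Phi_T$ then gives $T\zeta^{\min}(\Gamma)\ge\Gamma$. So some ensemble satisfies
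$$v-\mu(u(x))\ge\frac{\Gamma}{2T}+\Gamma s^2(u(x))\quad\text{for all }x\in\mathcal X.\tag{4}$$
In particular, $s^2(u(x))\le2/\Gamma\le c_0$.

Define the following times from the sequence of actions:

- $\tau$ is the first $t$ with $\sum_{j\le t}s^2(u(x_j))\ge c_0$, or $T$ if there is none.
- For $a\in S$, $\tau_a$ is the first $t$ with $\sum_{j\le t}e_a(u(x_j))^2>c_1$, or $\infty$ if there is none.

In instance $a$, the function is $f_a$. The adversary plays $u(x_t)$ for $t\le n_a:=\min\{\tau,\tau_a-1\}$, and it minimizes $f_a$ afterwards. It can tell which case applies on seeing $x_t$. In the reference instance, the function is $\mu$ and the adversary always plays $u(x_t)$.

Along every trajectory, $\sum_{j\le\tau}s^2(u(x_j))\le2c_0$. By Markov's inequality, at most a quarter of the actions $a\in S$ have $\tau_a\le\tau$. Fix an $a$ for which this event has reference probability at most $1/4$.

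The event $\{\tau_a\le\tau\}$ is determined by the algorithm's randomness and the first $n_a$ observations. On these data, the KL divergence between the reference instance and instance $a$ is at most $c_1/(2\sigma^2)=1/8$. By Pinsker's inequality, $n_a=\tau$ with probability at least $1/2$ in instance $a$.

Rounds after $n_a$ have nonnegative regret, and $V(f_a)\ge v$. Thus
$$R_T\ge\sum_{t\le n_a}(v-\mu(u_t))-\sum_{t\le n_a}e_a(u_t).$$
By (4), the first sum is nonnegative, and it is at least $\min\{1/2,c_0\}\Gamma$ when $n_a=\tau$. By Cauchy–Schwarz, the second sum is at most $\sqrt{c_1T}$. Taking expectations proves the lower bound. $\square$

### B.3 Proof of Theorem 2 (Information Gain Bound)

Fix an ensemble, and let $S_+=\{x\in S:\zeta(x)>0\}$. We may assume that $S_+$ is nonempty. Since $f_x(u(x))\ge v$,
$$\zeta(x)\le e_x(u(x))-\Gamma s^2(u(x))\quad\text{for }x\in S_+.\tag{5}$$

Draw $a_1,\dots,a_T$ independently and uniformly from $S_+$. Put $w_t=u(a_t)$, $p=|S_+|/|S|$ and $J=\mathbb E[s^2(w_1)]$. With $\phi_t=k(w_t,\cdot)$, the Gaussian process posterior variance at $w_t$ given the earlier points is
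$$\sigma_t^2=\Big\langle\phi_t,\Big(I+\sigma^{-2}\sum_{j<t}\phi_j\otimes\phi_j\Big)^{-1}\phi_t\Big\rangle .$$
It satisfies $\sum_t\sigma_t^2\le2\gamma_T/\log(1+\sigma^{-2})$ (Srinivas et al., 2010). By Cauchy–Schwarz in the RKHS, and since $\|e_a\|_k\le2$,
$$e_{a_t}(w_t)\le\sigma_t\Big(4+\sigma^{-2}\sum_{j<t}e_{a_t}(w_j)^2\Big)^{1/2}.$$

For $j<t$, independence gives $\mathbb E[e_{a_t}(w_j)^2]\le J/p$. Average over $t$, take expectations, and apply Cauchy–Schwarz again. This yields
$$\mathbb E[e_{a_1}(w_1)]\le C\sqrt{\gamma_T/T}+C\sqrt{\gamma_TJ/p}.$$
Combining with (5),
$$\frac1{|S|}\sum_{x\in S}\zeta(x)\le C\sqrt{\gamma_T/T}+C\sqrt{\gamma_T\,pJ}-\Gamma pJ\le C\sqrt{\gamma_T/T}+\frac{C\gamma_T}{\Gamma}.$$
The theorem follows from Lemmas 1 and 2 with the uniform rule and $\Gamma=\sqrt{T(1+\gamma_T)}$. $\square$

### B.4 Proof of Theorem 3 (Upper Bound)

By Lemma 3 with $q=0$, there is a grid with polynomially many points in $T$ on which the maximum of $g$ is at least $V(f)-1/T$. We restrict the actions to this grid, so that $\log K=O(\log T)$.

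For SE, the result follows from Theorem 2 and $\gamma_T=O((\log T)^{d+1})$ (Srinivas et al., 2010). We now consider the Matérn kernel.

**Lemma 5.** *Let $W\subseteq\mathcal U$ have pairwise distances at least $h$. Suppose that each $w\in W$ lies in a closed ball of radius $r$ that contains no other point of $W$. Then $|W|\le C_r(1+h^{-(d-1)})$.*

*Proof.* Let $n_w$ be the unit vector from $w$ toward the center of its ball, chosen arbitrarily if $w$ is the center. That ball contains $\mathbb B(w+\frac r2n_w,\frac r2)$. Hence every other $w'\in W$ satisfies
$$r\langle w'-w,n_w\rangle<|w'-w|^2 .$$

Split $W$ into boundedly many classes, each with diameter at most $r/4$ and with all its vectors $n_w$ within $1/4$ of a common unit vector $n$. Within a class, the inequality and its counterpart for $w'$ give $|\langle w'-w,n\rangle|\le|w'-w|/2$. The projection of the class onto $n^\perp$ is therefore $h/2$-separated, and it lies in a bounded subset of a $(d-1)$-dimensional space. $\square$

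Fix an ensemble and $h,\rho\in(0,1/2]$, and partition $\mathbb R^d$ into cubes of side $h$. Call $I\subseteq S$ *independent* if, for all distinct $a,x\in I$, we have $|a-u(x)|>\xi+\rho$ and the points $u(a),u(x)$ lie in different cubes.

**Lemma 6.** *Every independent set has size at most $\alpha:=C\min\{h^{-(d-1)},\rho^{-(d-1)/2}\}$.*

*Proof.* For $x\in I$, the ball $\mathbb B(x,\xi)$ contains $u(x)$ and no other $u(a)$ with $a\in I$. Grouping the cubes by the parities of their coordinates splits these points into $2^d$ sets, each of them $h$-separated. Lemma 5 gives the first bound.

For the second bound we use the midpoints $w(x)=(x+u(x))/2$, as in the parametrization of Minty (1962). The ball $\mathbb B(x,\xi/2)$ contains $w(x)$. It contains no other midpoint, because $|w(a)-x|\ge|u(a)-x|-\xi/2>\xi/2$. Moreover,
$$\begin{aligned}2|w(x)-w(a)|^2&\ge2\langle x-a,u(x)-u(a)\rangle\\&=|a-u(x)|^2+|x-u(a)|^2-|x-u(x)|^2-|a-u(a)|^2>4\xi\rho .\end{aligned}$$
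Lemma 5 applies with separation $\sqrt{2\xi\rho}$. $\square$

**Lemma 7.** *Let $\kappa=C\big(h^\nu\sqrt{\log(1/h)}+\rho^{\min\{\nu,1\}}\sqrt{\log(1/\rho)}\big)$. Then*
$$\zeta^{\rm avg}(\Gamma)\le C\kappa+C\alpha\log(2K)/\Gamma .$$

*Proof.* Let $n=|S|$. We bound deficits in two ways and then combine the bounds.

*Actions whose perturbations share a cube.* Suppose that $Y\subseteq S_+$ and that all $u(x)$ with $x\in Y$ lie in one cube. Consider the matrix $E=[e_a(u(x))]_{a,x\in Y}$. By Lemma 3 with $q=\lfloor\nu\rfloor$, it is entrywise within $\kappa$ of a matrix $E'$ of bounded rank. We have
$$\operatorname{tr}E'\le\sqrt{\operatorname{rank}E'}\,\|E'\|_F,\qquad \|E\|_F^2\le n\sum_{x\in Y}s^2(u(x)).$$
Together with (5), these give
$$\sum_{x\in Y}\zeta(x)\le C|Y|\kappa+C\Big(n\sum_{x\in Y}s^2(u(x))\Big)^{1/2}-\Gamma\sum_{x\in Y}s^2(u(x))\le C|Y|\kappa+\frac{Cn}\Gamma.\tag{6}$$

*Perturbations that are close to many actions.* Let $N(x)\ge1$ be the number of $a\in S$ with $|a-u(x)|\le\xi+\rho$. Each such $a$ has $f_a(u(x))\ge v-\kappa$, by Lemma 3 with $q=0$. Hence $ns^2(u(x))\ge N(x)(v-\kappa-\mu(u(x)))_+^2$, and so
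$$\zeta(x)\le\kappa+\frac n{4\Gamma N(x)}.\tag{7}$$

*Combining the bounds.* Split $S_+$ into the classes $S^j=\{x\in S_+:2^j\le N(x)<2^{j+1}\}$, for $0\le j\le\log_2K$. Fix $j$. Call a cube *heavy* if it contains $u(x)$ for at least $2^j$ actions of $S^j$. Call an action of $S^j$ *light* if its cube is not heavy.

Form a set $S'$ from all the light actions and exactly $2^j$ actions for each heavy cube. Join two actions of $S'$ if they violate the independence condition. The average degree is at most $2(2^{j+1}-2)+2^j-1$. By Turán's theorem, there is an independent set of size at least $|S'|/(5\cdot2^j)$.

By Lemma 6, there are thus at most $5\alpha$ heavy cubes and at most $5\alpha2^j$ light actions. Apply (6) to the actions of $S^j$ in each heavy cube, and (7) to each light action. This gives
$$\sum_{x\in S^j}\zeta(x)\le C|S^j|\kappa+C\alpha n/\Gamma .$$
Sum over $j$ and divide by $n$. $\square$

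To finish, let $D$ be as in the stated upper bound, and take
$$\epsilon=T^{-1/(D+2)},\qquad h=\epsilon^{1/\nu},\qquad\rho=\epsilon^{1/\min\{\nu,1\}},\qquad\Gamma=T\epsilon\ge\sqrt T .$$
Then $\alpha=O(\epsilon^{-D})$ and $T\zeta^{\rm avg}(\Gamma)=\tilde O(T\epsilon)$. Lemmas 1 and 2 give regret $\tilde O(T\epsilon+T/B)$. $\square$

### B.5 Proof of Theorem 3 (Lower Bound)

**The terms $T/B$ and $\sqrt T$.** Choose distinct $a_0,a_1\in\mathcal X$ with midpoint $\bar a$, and a finite set $Z$ that meets every $U(x)$. Define
$$P(u)=G(u)\prod_{w\in Z}|u-w|^2,\qquad f_i(u)=cP(u)\big(\xi^2-|u-a_i|^2\big),$$
with $c$ small enough that $\|f_i\|_k\le1$. Each $f_i$ is nonnegative on $U(a_i)$ and vanishes on $Z$, so $V(f_i)=0$. Furthermore,
$$f_0(u)+f_1(u)=2cP(u)\big(\xi^2-|u-\bar a|^2-|a_0-a_1|^2/4\big).$$
Every $U(x)$ contains a point at distance at least $\xi$ from $\bar a$, and $Z$ is finite, so this sum takes a negative value on $U(x)$. By continuity and compactness, its minimizer $u(x)\in U(x)$ satisfies $(f_0+f_1)(u(x))\le-c'$ for a constant $c'>0$.

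For the first term, let the adversary answer each $x$ with a fixed point of $Z\cap U(x)$, except in the first batch of length at least $T/B$. In that batch it plays $u(x_t)$. All other rounds have zero regret and carry no information about $i$. The actions of that batch thus have the same law under $f_0$ and $f_1$, and the two expected regrets sum to at least $c'T/B$.

For the second term, use the functions $\epsilon f_0$ and $\epsilon f_1$, and let the adversary always play $u(x_t)$. Along any trajectory, the two regrets sum to at least $c'\epsilon T$, and each is at most $\epsilon T$ in absolute value. The two laws are within total variation $\epsilon\sqrt T/\sigma$. The expected regrets therefore sum to at least $\epsilon T(c'-2\epsilon\sqrt T/\sigma)$. Taking $\epsilon$ to be a small multiple of $T^{-1/2}$ gives $\Omega(\sqrt T)$.

This settles the case $D=0$.

**The Matérn kernel with $d\ge2$.** Write $u=(u',u_d)$, and let $\mathbf e$ be the last coordinate vector. Set
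$$f_0(u)=c_0\chi(u)\big(\xi^2-(u_d-\tfrac12)^2\big),$$
with $c_0>0$ such that $\|f_0\|_k\le1/2$. Let $u(x)=x+\xi\mathbf e$ if $x_d\ge1/2$, and $u(x)=x-\xi\mathbf e$ otherwise. Then $b(x):=f_0(u(x))\le0$.

Take $M\asymp h^{-(d-1)}$ points $a_j=(a_j',1/2)\in\mathcal X$ that are $2h$-separated, and define
$$f_j(u)=f_0(u)+\epsilon\sum_\pm\psi\Big(\frac{u-(a_j\pm\xi\mathbf e)}h\Big),\qquad\epsilon=ch^{\max\{\nu,2\}} .$$
For small $c$, we have $\|f_j\|_k\le1$.

If $|w|\le\xi$, then $\xi^2-w_d^2$ is at least both $|w'|^2$ and $(\xi-|w_d|)^2$. So on $U(a_j)$, the function $f_0$ is at least $c_0/2$ times the squared distance to the nearer of the points $a_j\pm\xi\mathbf e$. It follows that $f_j\ge\min\{\epsilon,c_0h^2/8\}=\epsilon$ on $U(a_j)$, for small $c$.

Lemma 4 now applies with $\mathcal R_j=\{x:|x'-a_j'|<h\}$, $A=2$ and $D=(d-1)/\max\{\nu,2\}$. $\square$

### B.6 Proofs of Theorems 4 and 5 (Lower Bounds)

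The term $T/B$ in Theorem 4 follows from Appendix B.5, since $R^{\rm hid}\ge R^{\rm rev}$.

Let $x_0$ be the center of $\mathcal X$, let $r_0=\min\{\xi,1\}/10$, and let $h\le r_0$. Let $\theta$ range over $M\asymp h^{-d}$ points of $\mathbb B(x_0,r_0)$ that are $2h$-separated.

If $|x-x_0|\ge\xi/2$, then the interior of $U(x)$ is not contained in $\mathbb B(x_0,1.4\xi)$. By compactness, some finite set $Z$ outside $\mathbb B(x_0,1.4\xi)$ meets $U(x)$ for every such $x\in\mathcal X$. In particular, $Z$ meets $U(x)$ whenever $|x-\theta|>\xi$.

We construct functions $f_\theta$ of norm at most one, with robust values $g_\theta$, such that:

- **(a)** If $|x-\theta|\ge h$, then $U(x)$ contains a zero of $f_\theta$.
- **(b)** If $|x-\theta|<h$, then $0\le g_\theta(x)\le A\epsilon$. Moreover, $g_\theta(\theta)\ge\epsilon$.

The adversary plays a zero in case (a) and a minimizer in case (b). Lemma 4 then applies with $b=0$. If $f_\theta\ge0$ on $\mathcal U$, this adversary always minimizes $f_\theta$.

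**Smooth construction.** For $i\in\{1,2\}$, let
$$f_\theta(u)=cG(u)\Big(\prod_{w\in Z}|u-w|^2\Big)\,q_\theta(u)^i,\qquad q_\theta(u)=(\xi+h)^2-|u-\theta|^2 .$$
A small constant $c$ gives norm at most one for both kernels, uniformly in $h$ and $\theta$.

If $h\le|x-\theta|\le\xi$, then $U(x)$ contains $\theta$ and a point at distance at least $\xi+h$ from $\theta$. It therefore contains a zero of $q_\theta$. Together with the choice of $Z$, this proves (a).

If $|x-\theta|<h$, then $U(x)\subseteq\mathbb B(x_0,1.2\xi)$, where the factor multiplying $q_\theta^i$ lies between two positive constants. Also,
$$\min_{U(x)}q_\theta=(\xi+h)^2-(\xi+|x-\theta|)^2\in(0,3\xi h],$$
and this minimum is at least $2\xi h$ at $x=\theta$. Hence (b) holds with $\epsilon\asymp h^i$.

The choice $i=1$ gives $D=d$ for $R^{\rm hid}$. The choice $i=2$ has $f_\theta\ge0$ and gives $D=d/2$ for $R^{\rm wc}$.

**Rough construction (Matérn).** Let $\mathcal N$ be a finite set of unit vectors such that every unit vector is within $1/2$ of one of them. Define
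$$Z_\theta=Z\cup\{\theta+(\xi+\tfrac h2)n:n\in\mathcal N\},\qquad f_\theta(u)=\epsilon\Big(\chi(u)-\sum_{w\in Z_\theta}\psi\big(2(u-w)/h\big)\Big),$$
with $\epsilon=ch^\nu$, so that $\|f_\theta\|_k\le1$.

For small $h$ the bumps are disjoint. Thus $0\le f_\theta\le\epsilon$ on $\mathcal U$, and $f_\theta$ vanishes on $Z_\theta\cap\mathcal U$. Also $f_\theta=\epsilon$ on $U(\theta)$, which proves (b).

If $r=|x-\theta|\in[h,\xi]$, choose $n\in\mathcal N$ within $1/2$ of $(x-\theta)/r$. Then
$$|\theta+(\xi+\tfrac h2)n-x|\le(\xi+\tfrac h2-r)+\tfrac r2\le\xi,$$
which proves (a). This construction gives $D=d/\nu$ in both hidden settings.

Taking the larger value of $D$ in each setting proves the lower bounds. $\square$

**Remark 5.** The rough construction also covers self-chosen perturbations. The functions $f_\theta$ differ from a common function by at most $\epsilon$, and at any given point they do so for at most $|\mathcal N|$ values of $\theta$. Inequality (1) thus holds up to a constant factor. The $\xi$-regret of $x_t$ is $\epsilon$ whenever $|x_t-\theta|\ge h$, so the proof of Lemma 4 gives cumulative $\xi$-regret $\Omega(T^{\frac{\nu+d}{2\nu+d}})$.

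### B.7 Proof of Theorem 4 (Upper Bound)

Let $\epsilon=T^{-1/(D+2)}$. By Lemma 3 with $q=0$, some grid of $K=\tilde O(\epsilon^{-D})$ actions contains a point with $g\ge V(f)-\epsilon$. We restrict the actions to this grid and construct a test at level $v$.

Start with $S$ equal to the grid, and play by the uniform rule. Process the rounds in order. In each round with $x_t\in S$, add $v-\epsilon-y_t$ to the score of $x_t$. Remove an action when its score exceeds $\frac{\sigma^2}{2\epsilon}\log(4T^2)$, and reject when $S$ is empty.

If $g(a)\ge v$, then each increment of the score $W_a$ is at most $-\epsilon-z_t$. Hence $\exp(2\epsilon W_a/\sigma^2)$ is a supermartingale. By Ville's inequality, $a$ survives with probability at least $1-1/(4T^2)$.

On the event that all $|z_t|\le C\sqrt{\log T}$, every score is $O(\epsilon^{-1}\log T)$. The rounds with $x_t\in S_t$ therefore contribute at most $\epsilon T+CK\epsilon^{-1}\log T$ to $\sum_t(v-y_t)$, and their noise sums to $O(\sqrt{T\log T})$. By (3) and Azuma's inequality, there are at most $mH_K+C\sqrt{T\log T}$ other rounds. For a suitable $C$, these bounds hold at all times with probability at least $1-3/(4T^2)$.

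The test thus has cost $\tilde O(\epsilon T+K/\epsilon+m)=\tilde O(\epsilon T+T/B)$. Lemma 1 does not use the perturbed points, so it applies here and completes the proof. $\square$

### B.8 Proof of Theorem 5 (Upper Bound)

Let $\epsilon=T^{-1/(D+2)}$. By Lemma 3 with $q=1$, we can divide $\mathcal X$ into $M=\tilde O(\epsilon^{-D})$ closed cubes $Q$, on each of which every translate $f(\cdot+\delta)$ is within $\epsilon$ of an affine function.

On each cube, let $\tilde g$ be the infimum of these affine functions over $|\delta|\le\xi$. It is concave, upper semicontinuous and within $\epsilon$ of $g$. We treat the cubes as disjoint, by labeling each point with its cube. The function $\tilde g$ is used only in the analysis.

An *$n$-net* of a convex body $P$ is a finite subset of $P$ that meets every ellipsoid in $P$ of volume at least $\operatorname{vol}(P)/n$. Ellipsoids have finite VC dimension, so there are $n$-nets of size $O(n\log n)$, with a constant depending only on $d$ (Haussler and Welzl, 1987). For a convex set $H$, write $H^+=H+d(H-H)$, and let $c_d=(d+2d^2)^d$.

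**Lemma 8.** *Let $L\subseteq P$ be convex bodies with $\operatorname{vol}L\ge(4d)^d\operatorname{vol}(P)/n$, and let $A$ be an $n$-net of $P$. Every compact convex set $H\supseteq A\cap L$ has nonempty interior, and satisfies $L\subseteq H^+$ and $\operatorname{vol}H^+\le c_d\operatorname{vol}H$.*

*Proof.* By John's theorem, after an affine map we have $\mathbb B(0,1)\subseteq L\subseteq\mathbb B(0,d)$. For each unit vector $e$, the ball $\mathbb B(3e/4,1/4)\subseteq L$ has volume at least $(4d)^{-d}\operatorname{vol}L$, so it meets $A$. The support function of $H$ is therefore at least $1/2$ in every direction. Hence $H\supseteq\mathbb B(0,1/2)$ and $H^+\supseteq\mathbb B(0,d)\supseteq L$.

If we instead normalize so that $\mathbb B(0,1)\subseteq H\subseteq\mathbb B(0,d)$, then $H^+\subseteq\mathbb B(0,d+2d^2)$. This gives the volume bound. $\square$

Set $j_0=d+1$, $q=2(dj_0+1)$ and $C_0=c_d(40d)^d$. The algorithm runs in epochs. Each epoch has a parameter $r$, and we write $\epsilon_j=r^j\epsilon$.

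**Subroutine Screen$(A,j)$.** For $i=q-1,\dots,j$, use one batch to play each point of $A$ exactly $\lceil C\epsilon_i^{-2}\log T\rceil$ times. Then keep only the points whose empirical mean is within $5\epsilon_i$ of the largest one.

**Algorithm 3.** Set $X_Q=Q$ for every cube, and $r=\epsilon^{-1/q}$. While $r\ge2$, run the following epoch. Sets with empty interior are discarded throughout.

1. Set $P_Q=X_Q$ for every cube.
2. For $j=q-1,\dots,j_0$:
   - Let $A$ be a union of $(C_0r^d)$-nets of the sets $P_Q$, and run Screen$(A,j)$.
   - Let $H_Q$ be the convex hull of the survivors in $Q$, and set $P_Q=H_Q^+\cap X_Q$.
3. Let $A$ be a union of $(C_0r^{dj_0})$-nets of the sets $P_Q$, and run Screen$(A,q/2)$.
4. Replace $X_Q$ by the convex hull of the survivors in $Q$, and replace $r$ by $\sqrt r$.

After the last epoch, play any point of $\bigcup_QX_Q$ for the remaining rounds. The algorithm stops whenever time $T$ is reached.

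There are $E=O(\log\log T)$ epochs, each with at most $q^2$ batches. With probability at least $1-1/T$, every empirical mean computed at index $i$ is within $\epsilon_i$ of $g$, and hence within $2\epsilon_i$ of $\tilde g$. We assume this event. Its complement contributes at most $2$ to the expected regret, and on it the algorithm may play arbitrarily if no set remains.

In a given epoch, let $x^\circ$ maximize $\tilde g$ over $\bigcup_QX_Q$, and let ${\rm gap}(x)=\tilde g(x^\circ)-\tilde g(x)$. We maintain the invariant
$${\rm gap}\le10\epsilon_q\quad\text{on }\textstyle\bigcup_QX_Q .\tag{8}$$
It holds initially, since $\epsilon_q=1$ in the first epoch.

*Screening.* Suppose that $A\subseteq\bigcup_QX_Q$ contains a point with gap at most $\epsilon_j$. Then Screen$(A,j)$ keeps every such point. Indeed, at index $i$, its empirical mean is at least $\tilde g(x^\circ)-3\epsilon_i$, whereas no empirical mean exceeds $\tilde g(x^\circ)+2\epsilon_i$.

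Every survivor at index $i$ has gap at most $3\epsilon_i+5\epsilon_i+2\epsilon_i=10\epsilon_i$. Together with (8), this shows that the points played at index $i$ have gap at most $10\epsilon_{i+1}$. The total gap over all rounds of the call is therefore
$$O\big(|A|\,r\,\epsilon_j^{-1}\log T\big).\tag{9}$$

*Step 2.* Consider the cube of $x^\circ$, and drop the subscript $Q$. We claim that after the iteration with index $j$:

- $x^\circ\in P$;
- $P$ contains a convex body $H$ with $\operatorname{vol}H\ge\operatorname{vol}(P)/c_d$ on which the gap is at most $10\epsilon_j$.

By (8), the claim holds before the loop, with $j=q$ and $H=P$.

Suppose that it holds for $j$. For $i<j$, let $L_i=\{x\in P:{\rm gap}(x)\le\epsilon_i\}$. This set is compact and convex. By concavity, it contains $x^\circ+(H-x^\circ)/(10r^{j-i})$. Hence
$$\operatorname{vol}L_i\ge\frac{(4d)^d\operatorname{vol}P}{C_0r^{d(j-i)}}.\tag{10}$$

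Take $i=j-1$. By (10) and Lemma 8, the next net meets $L_i$, and so all of its points in $L_i$ survive the screening. Lemma 8 then shows that the new hull $H$ satisfies $x^\circ\in L_i\subseteq H^+$ and $\operatorname{vol}H^+\le c_d\operatorname{vol}H$. The new set $P=H^+\cap X$ contains both $x^\circ$ and $H$. By concavity, the gap is at most $10\epsilon_i$ on $H$. This proves the claim for $j-1$.

*Steps 3 and 4.* Apply (10) with $j=j_0$ and $i=0$. By Lemma 8, the final net contains points of gap at most $\epsilon$ whose hull has nonempty interior. These points survive, so the maximum of $\tilde g$ over the retained sets drops by at most $\epsilon$ in the epoch.

By concavity, all the new sets $X_Q$ have gap at most $10\epsilon_{q/2}$. Since $r$ is replaced by $\sqrt r$, this is (8) for the next epoch.

*Total regret.* In step 2, we have $|A|=\tilde O(Mr^d)$ and $j\ge d+1$. In step 3, we have $|A|=\tilde O(Mr^{dj_0})$ and $j=dj_0+1$. In both cases, (9) is $\tilde O(M/\epsilon)$.

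After the last epoch we have $r<2$, so (8) bounds the gap of the final point by $10\cdot2^q\epsilon$. In every round, the regret exceeds the gap by at most $(E+2)\epsilon$. Altogether,
$$\mathbb E[R_T]=\tilde O(M/\epsilon+T\epsilon)=\tilde O\big(T^{\frac{D+1}{D+2}}\big),$$
using $O(\log\log T)$ batches. $\square$
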